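# On the Kraft Inequality for Constrained Systems Without Unique Decipherability

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a uniquely decipherable code is used as input to a constrained system, then its Kraft sum, evaluated at the combinatorial capacity, is at most one. Lempel conjectured in 1986 that the Kraft inequality remains true when the receiver only has to recover the multiset of transmitted codewords, and Restivo disproved this. In this work, the conjecture is shown to hold up to an absolute constant factor. For positive capacity, the factor tends to one as the weight of the lightest codeword grows. It suffices that the receiver can recover the *set* of transmitted codewords, or their multiplicities modulo a prime. The result holds for every constrained system of finite capacity, regular or not, with arbitrary positive real weights. It follows from a statement about the codes alone: if the codewords are independent and identically distributed, then their concatenation determines the whole message, order included, up to a bounded number of nats per codeword. Recovering only the number of codewords is shown to be insufficient.

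## I. Introduction

Shannon showed that the combinatorial capacity of a system with regular constraints limits the entropy rate of its inputs [1]. Böcherer, Mathar, da Rocha and Pimentel [2] studied this bound for arbitrary constraints and real weights. In their model, a process writes one block after another. They point out that a string which can be cut into blocks in two ways is counted twice, and that the capacity can then appear to be exceeded. Their definition of an input process therefore asks that the written string determine the number of blocks. As we will see in Example 1, this does not yet exclude double counting. This raises the question of how much of the message the string must determine for the capacity bound to survive.

The question is one about Kraft sums, and it has a history for unconstrained systems. McMillan [3] proved that uniquely decipherable codes have Kraft sum at most one. Lempel [4] considered receivers that need the multiplicity of each codeword but not the order. He conjectured that such *multiset decipherable* codes still satisfy the Kraft inequality, and Restivo [5] gave a counterexample. Guzmán [6] attached a notion of decipherability to every variety of monoids, among them *set decipherability*. Burderi and Restivo [7] showed that the Kraft inequality fails in every such class of codes other than the uniquely decipherable ones.

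These results do not say how large the failure can be. A large gain is conceivable, since for a fixed finite code the multiset of $n$ codewords carries only $O(\ln n)$ nats. For a binary multiset decipherable code with maximum length $L$, direct counting bounds the Kraft sum $K$ by $K^n\le n!\,nL$, which gives $K=O(\ln L)$. We are not aware of an earlier bound that is independent of the code.

In this work, we give such a bound. We treat all nontrivial varieties of monoids at once, and we allow countable codes, arbitrary constraints of finite capacity, and arbitrary positive weights. Our main result is that the Kraft sum is bounded by an absolute constant. For positive capacity, the bound tends to one as the minimum block weight grows. For binary multiset decipherable codes with lengths at least $\ell$, the supremum of the Kraft sums is $1+2^{-\Theta(\ell)}$.

The idea is to help the receiver by pointing to a block whose smallest period is as large as possible, and to repeat this on both sides of that block. In a stretch of $m$ blocks, the pointer costs $O(\ln m)$ nats on average. For blocks in random order, these costs add up to a constant per block.

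We define the systems and codes in Section II. In Section III, we bound the number of places where the chosen block can lie. Section IV converts this into a bound on equivocation, and Section V derives the bounds on Kraft sums and entropy rates.

## II. Constrained Systems and Codes

Entropies are measured in nats. From here on, all constants implied by $O(\cdot)$ are absolute.

### A. Generating Functions and Kraft Sums

**Definition 1** ([2]). A *constrained system* $A=(\mathcal A,w)$ is a countable set $\mathcal A$ of strings with a weight function $w:\mathcal A\to\mathbb R_{>0}$ such that $w(ab)=w(a)+w(b)$ whenever $a,b,ab\in\mathcal A$. Its *generating function* is
$$\mathrm G_A(s)=\sum_{a\in\mathcal A}e^{-w(a)s}.$$

We write $\mathsf C$ for the abscissa of convergence of $\mathrm G_A$. By [2, Theorem 1], it equals the combinatorial capacity. We only use that $\mathrm G_A(s)<\infty$ for real $s>\mathsf C$, and that $\mathsf C\ge0$ when $\mathcal A$ is infinite.

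**Definition 2.** A *code* is a nonempty countable set $\mathcal Y$ of nonempty strings, called *blocks*. A *parsing* of a string $u$ is a sequence of blocks whose concatenation is $u$. We call $\mathcal Y$ a *code for $A$* if all concatenations of one or more blocks lie in $\mathcal A$. For $\mathsf C<\infty$, its *Kraft sum* is
$$K(\mathcal Y)=\sum_{y\in\mathcal Y}e^{-\mathsf Cw(y)}.$$

For the system $S_{\rm bin}$ of all nonempty binary strings, weighted by length, this is the usual sum $\sum_y2^{-|y|}$.

> **Example 1: Knowing the number of blocks is not enough.** Let $\mathcal Y=\{\mathtt 1,\mathtt{01},\mathtt{10},\mathtt{010}\}$. The number of blocks in a parsing is the number of $\mathtt 1$s, so $\mathcal Y$ is numerically decipherable in the sense of [8]. Every process with values in $\mathcal Y$ is therefore an input process of $S_{\rm bin}$ as defined in [2]. However, $K(\mathcal Y)=9/8$.
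>
> Let $R$ solve $e^{-R}(1+e^{-R})^2=1$, and draw independent blocks $Y_1,Y_2,\dots$ with probabilities $e^{-R|y|}$. The entropy per average weight is $R\approx0.7645>\ln2$. Thus the bound in [2, Theorem 2] has to be read with the entropy of the concatenated string in place of $\mathrm H(Y_1,\dots,Y_n)$.
>
> The Kraft sum of such codes is in fact unbounded. The strings with one more $\mathtt 1$ than $\mathtt 0$ form a numerically decipherable code, and $\sum_j\binom{2j+1}{j}2^{-2j-1}$ diverges. Finite subsets of this code have arbitrarily large Kraft sums, for any prescribed minimum length.

### B. Weak Decipherability

**Definition 3.** A code is *weakly decipherable* if at least one of the following holds.

- **(S)** Any two parsings of the same string use the same set of blocks.
- **(P)** There is a prime $p$ such that any two parsings of the same string use each block equally often modulo $p$.

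Multiset decipherable codes satisfy both conditions. More generally, let $\mathsf M$ be a monoid with an element $a\ne1$. Suppose that for every map $f:\mathcal Y\to\mathsf M$, the product $f(y_1)\cdots f(y_n)$ depends only on the string $y_1\cdots y_n$. Let $f$ equal $a$ on one block and $1$ on all others. If no positive power of $a$ is $1$, we obtain (S). Otherwise we obtain (P) for any prime dividing the order of $a$. Definition 3 thus covers decipherability in every nontrivial variety of monoids [6].

Nonempty subsets of weakly decipherable codes are weakly decipherable. Each of (S) and (P) implies the following property.

**(∗)** *A block that occurs exactly once in some parsing of a string occurs in every parsing of that string.*

> **Example 2: Lempel's code [4].** Let $a=\mathtt{110}$, $b=\mathtt{11011}$, $c=\mathtt{101}$ and $d=\mathtt{01110101}$. Then $abcd=bdac$, a string of length 19. Two parsings can separate only by choosing $a$ and $b$. Following the unmatched suffixes shows that they can rejoin only along
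> $$\mathtt{11},\ \mathtt{011},\ \mathtt{10101},\ \mathtt{01},\ \mathtt{110101},\ \mathtt{101},$$
> which gives this relation. The code is therefore multiset decipherable but not uniquely decipherable.

## III. Locating a Block

In this section, $\mathcal Y$ is a weakly decipherable code. A block is hard to locate when it can slide along a periodic part of the string, so we first study parsings of periodic strings.

A string $x$ has *period* $q$ if any two of its symbols at distance $q$ agree. Let $\operatorname{per}(x)\le|x|$ denote its smallest period. A string is *primitive* if it is not a power of a shorter string. We use the following standard facts.

- If $x$ is a nonempty substring of $y$, then $\operatorname{per}(x)\le\operatorname{per}(y)$.
- The prefix of $x$ of length $\operatorname{per}(x)$ is primitive.
- The cyclic shifts of a primitive string are primitive and distinct.
- A string with periods $q,q'$ and length at least $q+q'$ has period $\gcd(q,q')$ (Fine and Wilf [9]).

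For a primitive string $\rho$, write $\rho^\infty=\rho\rho\rho\cdots$. The last two facts imply
$$\operatorname{per}(x)=|\rho|\quad\text{for every substring $x$ of $\rho^\infty$ with }|x|\ge2|\rho|.\tag{1}$$

### A. Parsings of Periodic Strings

**Definition 4.** Let $\rho$ be primitive and $q=|\rho|$. The directed graph $\mathcal G_\rho$ has the residues modulo $q$ as vertices. It has an edge labelled $y\in\mathcal Y$ from $i$ to $i+|y|$ whenever $y$ occurs in $\rho^\infty$ at offset $i$. An edge is *long* if its label has length at least $2q$.

The label of a long edge labels no other edge, because its first $q$ symbols determine $i$. For a walk $D$, let $|D|$ be the length of the string that it spells. Two walks with the same initial vertex and the same length spell the same string. A *cycle* is a nonempty closed walk whose edges have distinct initial vertices. Every edge of a closed walk lies on a cycle made of edges of that walk.

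**Lemma 1.** *Let $D$ and $D'$ be cycles in $\mathcal G_\rho$, each containing a long edge. If a possibly empty walk leads from $D$ to $D'$, then $D$ and $D'$ contain the same long edges.*

*Proof:* Let $E$ be a walk from a vertex of $D$ to a vertex of $D'$ with as few edges as possible. Then $E$ contains no edge of $D$ or $D'$. Let $D$ start where $E$ starts, and let $D'$ start where $E$ ends. Choose coprime positive integers $a,b$ with $a|D|=b|D'|$. The walks
$$D^aE\quad\text{and}\quad E(D')^b$$
are parsings of the same string. Under (S), the claim follows at once.

Under (P), one of $a,b$ is not divisible by $p$. Suppose it is $a$; the other case is symmetric. A long edge of $D$ occurs exactly $a$ times in the first walk. It must therefore belong to $D'$, and $b\equiv a\not\equiv0\pmod p$. The same argument now shows that every long edge of $D'$ belongs to $D$. ∎

**Lemma 2.** *Let $u$ be a string and $\mathcal L$ a set of at most $r$ blocks, where $r\ge1$. Consider the walks in $\mathcal G_\rho$ that spell $u$ with at most $r$ edges, all labelled in $\mathcal L$. The sequence of long edges of such a walk takes at most $2r^3$ values.*

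*Proof:* Call a long edge *cyclic* if it lies on a cycle, and *acyclic* otherwise. An acyclic edge occurs at most once in any walk. By (∗), all walks spelling $u$ contain the same acyclic edges. They contain them in the same order, since two edges that occur in both orders lie on a closed walk.

For each cyclic edge $e$, fix a cycle $D_e$ through $e$. Suppose that on some walk, the next cyclic edge after $e$ is $e'$, and let $F$ be the part of the walk strictly between them. By Lemma 1, $e'$ lies on $D_e$. Form a closed walk from $e$, then $F$, and then the arc of $D_e$ that begins with $e'$ and stops just before $e$. The arc is empty if $e'=e$.

Any long edge in $F$ would now be cyclic, so $F$ contains none. Moreover, this closed walk contains a cycle through $e$, which by Lemma 1 includes all long edges of $D_e$. Hence $e'$ is the next long edge after $e$ on $D_e$, and $e'$ is determined by $e$.

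The cyclic edges of a walk, if there are any, thus form one consecutive stretch in its sequence of long edges. The whole sequence is determined by the first edge of this stretch, the number of edges in the stretch, and the number of acyclic edges before it. This leaves at most $1+r^3$ possibilities. ∎

### B. Blocks of Largest Period

**Definition 5.** A *pivot* of a parsing is an occurrence of a block that maximizes $\operatorname{per}$ among the blocks of the parsing.

**Lemma 3.** *Let $u$ be a string and $\mathcal L$ a set of at most $r$ blocks, where $r\ge1$. Consider all pivots of all parsings of $u$ into at most $r$ blocks from $\mathcal L$. The pair consisting of the pivot block and its starting position in $u$ takes at most $54r^{11}$ values.*

*Proof:* Fix a block $x$ that is a pivot in one of these parsings, and call that parsing the reference. There are at most $r$ choices of $x$. Let $q=\operatorname{per}(x)$, and let $\rho$ be the prefix of $x$ of length $q$.

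If two intervals of $u$ have period $q$ and share at least $q$ positions, then their union has period $q$. Each occurrence of $x$ in $u$ therefore lies in a unique maximal interval of period $q$, which we call its *run*.

*Step 1: There are at most $3r$ runs.* Suppose an occurrence of $x$ lies inside a reference block. That block then has smallest period exactly $q$, so it determines the run. This accounts for at most $r$ runs.

Every other occurrence straddles one of the fewer than $r$ cuts of the reference. Take two occurrences that straddle the same cut, start at distance $d>0$, and have different runs. They overlap, so $d$ is a period of $x$ and $d\ge q$. Their runs differ, so $|x|-d<q$. Hence $d>|x|/2$. Occurrences that straddle the same cut start less than $|x|$ apart, so each cut contributes at most two runs.

*Step 2: Blocks meeting a run.* Fix a run $R$ and align it with $\rho^\infty$. All occurrences of $x$ in $R$ start at positions that are congruent modulo $q$.

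Consider any of the parsings in which $x$ is a pivot with run $R$. Suppose one of its blocks shares at least $2q$ positions with $R$. Its smallest period is at least $q$ by (1), and at most $q$ because $x$ is a pivot. By maximality of $R$, the block lies inside $R$. It is then a long edge of $\mathcal G_\rho$, and we call it a long block of $R$. All other blocks together cover fewer than $2qr$ positions of $R$.

*Step 3: Positions within a run.* If some such parsing has no long block of $R$, then $|R|<2qr$, and $x$ has at most $2r$ positions in $R$.

Otherwise, the first long block of $R$ starts less than $2qr$ from the left end of $R$. Its identity fixes its position modulo $q$. There are thus at most $2r^2$ possibilities for this block together with its position. The same holds for the last long block of $R$, counting from the right end.

Given both, the part of the parsing from the first to the last long block is a walk in $\mathcal G_\rho$ that spells a known string. By Lemma 2, its sequence of long blocks takes at most $2r^3$ values. The number of long blocks of $R$ that precede the pivot takes at most $r$ values. The distance from the left end of $R$ to the pivot is their total length plus an integer in $[0,2qr)$. Since this distance is known modulo $q$, at most $2r$ positions remain.

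Altogether, the number of pairs is at most
$$r\cdot3r\cdot\bigl[2r+(2r^2)^2\cdot2r^3\cdot r\cdot2r\bigr]\le54r^{11}.\qquad∎$$

## IV. The Relation Between Decipherability and Equivocation

Let $Y_1,Y_2,\dots$ be independent, identically distributed (IID) blocks from a weakly decipherable code $\mathcal Y$, with probability mass function (PMF) $\pi$. We discard blocks of probability zero. Let $X_n$ be the concatenation of $Y_1,\dots,Y_n$. The amount of double counting is measured by the *equivocation per block*
$$h=\sup_{n\ge1}\frac1n\mathrm H(Y_1,\dots,Y_n\mid X_n).$$

Conditioning on the $k$ consecutive pieces of $X_{kn}$ that consist of $n$ blocks each gives
$$\mathrm H(Y_1,\dots,Y_{kn}\mid X_{kn})\ge k\,\mathrm H(Y_1,\dots,Y_n\mid X_n).$$
The supremum defining $h$ is therefore also the limit superior. We will bound $h$ in terms of
$$\delta=\max_y\pi(y),\qquad\eta=\mathrm P[\text{one of $Y_1,Y_2$ is a prefix of the other}],$$
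where a string counts as a prefix of itself.

### A. The Probability of an Ambiguity

Let $\alpha_m$ be the probability that $X_m$ has more than one parsing into exactly $m$ blocks. Then $\alpha_1=0$, and $\alpha_m$ is nondecreasing in $m$.

**Lemma 4.** *We have $\alpha_m\le m^2\eta$ and $\alpha_m\le5\,m!\,\delta$.*

*Proof:* Suppose that $Y_1,\dots,Y_m$ are distinct. By (∗), any other parsing into $m$ blocks is $Y_{\sigma(1)},\dots,Y_{\sigma(m)}$ for a permutation $\sigma\ne\mathrm{id}$. Let $j$ be the first index moved by $\sigma$, and put $x=Y_j$ and $y=Y_{\sigma(j)}$. One of $x,y$ is a prefix of the other. A repeated block also yields such a pair, so the first bound follows from a union bound over pairs of indices.

For the second bound, fix $\sigma$ and delete the first $j-1$ blocks from both parsings. Let $D$ be the concatenation of the blocks preceding $x$ in the permuted parsing. Let $D'$ be the concatenation of those preceding $y$ in the original parsing. Thus $D$ begins with the block $y$, and $D'$ begins with the block $x$. Comparing the two parsings gives
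$$Dx=xv,\qquad D'y=yv'.$$
Here $v$ consists of the $|D|$ symbols after $x$ in the original parsing, and $v'$ consists of the $|D'|$ symbols after $y$ in the permuted one. The pair $(D,v)$ is a function of the blocks other than $Y_j$. The pair $(D',v')$ is a function of the blocks other than $Y_{\sigma(j)}$.

Write $D$ and $D'$ as powers of primitive strings $\rho$ and $\rho'$. The equation $Dx=xv$ implies that $xv$ is a prefix of $\rho^\infty$. Since $|v|\ge|\rho|$, the string $v$ determines $|x|$ modulo $|\rho|$. Given $(D,v)$, there are thus at most two solutions with $|x|<2|\rho|$. By independence, this case has probability at most $2\delta$. The same holds for the case $|y|<2|\rho'|$.

We claim that one of these two cases always occurs. Otherwise, (1) gives $\operatorname{per}(x)=|\rho|$ and $\operatorname{per}(y)=|\rho'|$. Since $x$ is a prefix of $D'$, we have $|\rho|\le|\rho'|$, and by symmetry $|\rho|=|\rho'|$. Both are prefixes of the same string, so $\rho=\rho'$. The blocks of $D'$ and of $D$ then form closed walks in $\mathcal G_\rho$ that leave vertex $0$ by the distinct long edges $x$ and $y$. Each of these edges lies on a cycle through $0$. By Lemma 1, a single cycle contains both. This is impossible, since a cycle leaves each vertex at most once.

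Summing over $\sigma$ and adding the probability of a repeated block, we obtain
$$\alpha_m\le4\,m!\,\delta+\tbinom m2\delta\le5\,m!\,\delta.\qquad∎$$

### B. Describing the Parsing

For $0<a\le1$, define
$$\psi_m(a)=a\ln\frac{e(m+1)^3}{a}.$$
This function increases in both $m$ and $a$. The recursion in the next proof builds a Cartesian tree [10], and the probabilities of its subtrees are the familiar ones for random binary search trees [11].

**Lemma 5.** *Let $M\ge1$ be an integer, and let $0<a\le1$ satisfy $\alpha_M\le a$. Then*
$$h\le18M\psi_M(a)+O\!\left(\frac{\ln(M+1)}M\right).$$

*Proof:* We construct side information $Z$ such that $X_n$ and $Z$ determine $Y_1,\dots,Y_n$.

*Step 1: Lists of candidate blocks.* Rank the blocks in order of nonincreasing probability, so that the block of rank $t$ has probability at most $1/t$. For an interval $I\subseteq\{1,\dots,n\}$ of size $m$, let $u_I$ be the concatenation of the $Y_i$ with $i\in I$. Let $T_I$ be the largest rank of a block that occurs at least twice in $I$, with $T_I=1$ if there is none. A union bound over pairs gives
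$$\mathrm P[T_I\ge t]\le m^2/t,\qquad t\ge1.$$
We have $m+T_I\le(m+1)T_I$. Hence, for every event $F$ with $\mathrm P[F]\le b$, where $0<b\le1$,
$$\mathrm E[\mathbf 1_F\ln(m+T_I)]\le b\ln(m+1)+\int_0^\infty\min\{b,m^2e^{-s}\}\,ds\le\psi_m(b).\tag{2}$$

For each pair $(u,m)$, fix in advance one parsing of $u$ into $m$ blocks, if there is one. Let $\mathcal L(u,m,t)$ consist of the blocks of this parsing and the blocks of rank at most $t$. This list has at most $m+t$ elements. Every $Y_i$ with $i\in I$ belongs to $\mathcal L(u_I,m,T_I)$. For blocks that occur once, this follows from (∗), and for the others it follows from the definition of $T_I$.

*Step 2: The side information.* Let $U_1,\dots,U_n$ be IID uniform on $[0,1]$ and independent of the blocks. Give index $i$ the key $(\operatorname{per}(Y_i),U_i)$, and compare keys lexicographically. The keys are IID and almost surely distinct, so their relative order is uniformly random.

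We visit intervals recursively, beginning with $\{1,\dots,n\}$. When an interval $I$ of size $m$ is visited, the receiver knows $I$ and $u_I$. If $u_I$ has only one parsing into $m$ blocks, nothing is sent and $I$ is finished. Otherwise we call $I$ *active*. In that case $m\ge2$, and we send three items:

1. the value $T_I$, described with the PMF $t\mapsto1/(t(t+1))$;
2. the index $i\in I$ with the largest key, described with the uniform PMF on $I$;
3. the pivot $Y_i$ and its position in $u_I$, described with the uniform PMF on the set of pairs in Lemma 3, for the list $\mathcal L(u_I,m,T_I)$ and $r=m+T_I$.

The receiver now knows $Y_i$ and the strings to its left and right. We visit the corresponding nonempty intervals, first the left one and then the right one.

Let the cost of an item be the negative logarithm of the probability assigned to it. Since $r\ge3$, the cost of an active interval is at most
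$$\ln\bigl(r^2\cdot r\cdot54r^{11}\bigr)\le18\ln(m+T_I).$$
Let $Z$ be the sequence of all items. Each PMF used, and the decision to stop, is determined by $X_n$ and the earlier items. Given $X_n$, the products of the assigned probabilities therefore sum to at most one. The information inequality [12] yields
$$\mathrm H(Y_1,\dots,Y_n\mid X_n)\le\mathrm H(Z\mid X_n)\le18\sum_I\mathrm E\bigl[\mathbf 1_{\{I\text{ active}\}}\ln(|I|+T_I)\bigr].\tag{3}$$

*Step 3: Summing the costs.* If $I$ is visited, then each index of $\{1,\dots,n\}$ adjacent to $I$ has a larger key than all indices in $I$.

For each size $m<n$, two intervals have only one adjacent index, and each is visited with probability at most $1/(m+1)$. By (2), these intervals and the full interval contribute $O(\ln^2(n+1))$ to (3).

For each size $m\ge2$, at most $n$ intervals have two adjacent indices. Each is visited with probability at most
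$$\frac2{(m+1)(m+2)}\le\frac2{m^2}.$$
If $m\le M$, it is also active with probability at most $\alpha_m\le a$. We apply (2), divide (3) by $n$, and let $n\to\infty$. This gives
$$h\le18M\psi_M(a)+18\sum_{m>M}\psi_m(2/m^2).$$
The terms of the last sum are $O(m^{-2}\ln m)$, which proves the lemma. ∎

**Theorem 1.** *There is an absolute constant $c$ such that, for every weakly decipherable code and every IID sequence of its blocks,*
$$\frac1n\mathrm H(Y_1,\dots,Y_n\mid X_n)\le c\,\min\left\{\eta^{1/5},\ \frac1{\sqrt{1+\ln(1/\delta)}}\right\}\le c\qquad\text{for all }n\ge1.$$

*Proof:* First take $M=\lfloor\eta^{-1/4}\rfloor$. By Lemma 4, we may use $a=\eta^{1/2}$ in Lemma 5. We obtain
$$h=O\bigl(\eta^{1/4}\ln(e/\eta)\bigr)=O(\eta^{1/5}).$$
In particular, $h=O(1)$.

Next let $\lambda=1+\ln(1/\delta)$ and take $M=\lfloor\lambda^{2/3}\rfloor$. If $\lambda$ exceeds a suitable absolute constant, then $5\,M!\,\delta\le e^{-\lambda/2}$. Lemmas 4 and 5 with $a=e^{-\lambda/2}$ then give $h=O(\lambda^{-1/2})$. For the remaining values of $\lambda$, this bound follows from $h=O(1)$. ∎

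Taking $\pi$ uniform gives a purely combinatorial consequence. A weakly decipherable code with $N$ blocks has at least
$$\left(Ne^{-c/\sqrt{1+\ln N}}\right)^n$$
distinct concatenations of $n$ blocks, compared with $N^n$ for a uniquely decipherable code.

## V. Kraft Sums and Input Processes

We now return to constrained systems. A Kraft sum above one forces a positive equivocation, and Theorem 1 limits that equivocation.

**Theorem 2.** *Let $A=(\mathcal A,w)$ be a constrained system with finite capacity $\mathsf C$. Let $\mathcal Y$ be a weakly decipherable code for $A$ whose blocks have weight at least $\ell\ge0$. With the constant $c$ of Theorem 1, the following holds.*

1. *The Kraft sum satisfies*
$$\ln K(\mathcal Y)\le\frac c{\sqrt{1+\mathsf C\ell}}.$$
*In particular, $K(\mathcal Y)\le e^c$.*

2. *Suppose that $\mathsf C>0$ and that the weight of a string is the sum of its symbol weights, each at least $w_0>0$. Then*
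$$\ln K(\mathcal Y)\le c\left(\frac{2e^{-\mathsf C\ell}}{1-e^{-\mathsf Cw_0}}\right)^{1/5}.$$

3. *Suppose that $\ell>0$. Every process $Y_1,Y_2,\dots$ with values in $\mathcal Y$ and finite expected weights, IID or not, satisfies*
$$\frac{\mathrm H(Y_1,\dots,Y_n)}{\mathrm E[w(Y_1)+\dots+w(Y_n)]}\le\mathsf C+\frac c{\ell\sqrt{1+\mathsf C\ell}}\qquad\text{for all }n\ge1.$$

*Proof:* The Kraft sum is the supremum of the Kraft sums of finite subcodes. For statements 1 and 2, we may therefore assume that $\mathcal Y$ is finite and that $K=K(\mathcal Y)\ge1$. Draw IID blocks with the PMF
$$\pi(y)=e^{-\mathsf Cw(y)}/K,$$
and let $\bar w=\mathrm E[w(Y_1)]$. Then
$$\mathrm H(Y_1,\dots,Y_n)=n(\mathsf C\bar w+\ln K).$$
For $s>\mathsf C$, compare the PMF of $X_n$ with the PMF $e^{-sw(\cdot)}/\mathrm G_A(s)$ on $\mathcal A$. Weights add along concatenations of blocks, so the information inequality gives
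$$\mathrm H(X_n)\le sn\bar w+\ln\mathrm G_A(s).$$
Since $X_n$ is a function of the blocks, subtraction yields
$$h\ge\ln K-(s-\mathsf C)\bar w-\frac1n\ln\mathrm G_A(s).$$
Letting first $n\to\infty$ and then $s\downarrow\mathsf C$, we find $\ln K\le h$.

Because $K\ge1$, we have $\delta\le e^{-\mathsf C\ell}$. Statement 1 now follows from Theorem 1.

Under the assumptions of statement 2, the blocks that are prefixes of a given string have weights at least $\ell,\ \ell+w_0,\ \ell+2w_0,\dots$, in order of increasing length. Hence
$$\eta\le\frac{2e^{-\mathsf C\ell}}{1-e^{-\mathsf Cw_0}},$$
and Theorem 1 gives statement 2.

For statement 3, return to the full code, whose Kraft sum is finite by statement 1. The information inequality gives
$$\mathrm H(Y_i)\le\mathsf C\,\mathrm E[w(Y_i)]+\ln K(\mathcal Y).$$
We sum over $i$, apply statement 1, and use $\mathrm E[w(Y_i)]\ge\ell$. ∎

For $S_{\rm bin}$, Theorem 2 bounds the gain that Lempel asked about. By the converse of the Kraft inequality [12], every weakly decipherable binary code can be replaced by a prefix code in which each codeword is at most $\lceil c/\ln2\rceil$ bits longer. One extra bit suffices once the minimum length exceeds an absolute constant.

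The next example shows that the excess of the Kraft sum over one cannot decay faster than exponentially. It applies the completion of Ehrenfeucht and Rozenberg [13] to Lempel's code. The fact that multiset decipherable codes can exceed Kraft sum one is due to Restivo [5].

> **Example 3: A Kraft sum above one for every minimum length.** Let $\ell\ge2$, and write $P(\mathcal S)=\sum_{u\in\mathcal S}2^{-|u|}$ for a set $\mathcal S$ of binary strings. Apply the substitution $\mathtt 0\mapsto\mathtt 0^\ell$, $\mathtt 1\mapsto\mathtt{10}^{\ell-1}$ to the code of Example 2. The resulting code $\mathcal X$ is multiset decipherable, and $\kappa=1-P(\mathcal X)>1/2$. A string of length $19\ell$ has two parsings, so the set $\mathcal X^\star$ of all concatenations, including the empty one, satisfies
> $$g=P(\mathcal X^\star)\le1/\kappa-2^{-19\ell}.$$
>
> Let $z=\mathtt 1^\ell\mathtt 0$, and let $\mathcal F$ be the set of strings that do not contain $z$. No string in $\mathcal X^\star$ contains $\mathtt{11}$, so $\mathcal X^\star\subseteq\mathcal F$. Put
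> $$\mathcal U=\mathcal F\setminus\mathcal X^\star,\qquad\mathcal Y=\mathcal X\cup z(\mathcal Uz)^\star.$$
>
> Occurrences of $z$ cannot overlap, so each binary string has a unique form $f_0zf_1\cdots zf_k$ with all $f_i\in\mathcal F$. In any parsing over $\mathcal Y$, the pieces $f_i\in\mathcal U$ lie inside the new blocks, and the other pieces are parsed over $\mathcal X$. The new blocks are therefore determined by the string, and $\mathcal Y$ is multiset decipherable.
>
> A sequence of fair bits almost surely contains $z$, so $P(\mathcal Fz)=1$ and $P(\mathcal Uz)=1-g2^{-|z|}$. Summing a geometric series gives
> $$K(\mathcal Y)=1-\kappa+\frac1g\ge1+\kappa^22^{-19\ell}>1+2^{-19\ell-2}.$$
> Some finite subset of $\mathcal Y$ also exceeds the last bound. All blocks have length at least $\ell$.

Let $K_\ell$ be the supremum of the Kraft sums of binary multiset decipherable codes with lengths at least $\ell$. Example 3 and statement 2 of Theorem 2 together give
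$$2^{-19\ell-2}\le K_\ell-1\le O(2^{-\ell/5}),\qquad\ell\ge2.$$
The same bounds hold for the class of all weakly decipherable binary codes.

## VI. Conclusions

We considered codes whose concatenations reveal which blocks were used, or how often each was used modulo a prime. For IID blocks, such a code reveals the entire message up to a bounded equivocation per block. Consequently, its Kraft sum is bounded by an absolute constant in every constrained system of finite capacity. For positive capacity, the bound tends to one as the minimum block weight grows. Lempel's conjecture, which is false as an exact inequality, therefore holds up to a constant factor and is asymptotically exact for long codewords. Revealing only the number of blocks gives no such bound.

We have not optimized the constant $c$. The exact supremum of the Kraft sums and the exact exponent in the decay of $K_\ell-1$ remain open.
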